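\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sweeping process limits of stochastic recursive inclusions in two timescales, with an application to the Lagrangian dual problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study two timescale stochastic approximation when the faster dynamics is attracted to a set $\lambda(y)$ that depends on the slower variable. Existing theorems allow the faster iterate to be anywhere in this set, and they convexify the slower mean field accordingly. We show that, under the same conditions on noise and step sizes, the faster iterate has its own dynamics on the slower timescale. It is dragged by the moving set as in Moreau's sweeping process, and no convexification occurs. This holds wherever, in suitable local coordinates, $\lambda(y)$ is convex and Lipschitz in $y$ and the faster dynamics increases the distance to none of its points. Nonsmooth convex problems with Lipschitz minimum sets are covered, and so are normally attracting manifolds of equilibria. Elsewhere we recover the known inclusion. The limit set of the pair of iterates is internally chain transitive for the resulting dynamics. We prove a converse, and we show that Lipschitz continuity cannot be replaced by any weaker modulus. As an application we obtain a Lagrangian scheme that converges to the primal solution of least norm.
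\end{abstract}

\section{Introduction}
The dynamical systems approach describes a stochastic approximation algorithm through a limiting dynamics, for which its limit set is internally chain transitive. This is due to Bena\"im \cite{Benaim96} and Bena\"im and Hirsch \cite{BH} for differential equations, and to Bena\"im, Hofbauer and Sorin \cite{BHS} for inclusions. Borkar \cite{Borkar97} treated two coupled recursions on different timescales when the faster one has a unique attracting equilibrium. Set-valued mean fields were admitted by Perkins and Leslie \cite{PL}.

\paragraph{}
The recursion studied here is
\begin{equation}\label{rec}
\begin{split}
x_{n+1}&=x_n+a(n)\left[u_n+M^1_{n+1}\right]+b(n)p_n,\\
y_{n+1}&=y_n+b(n)\left[v_n+M^2_{n+1}\right],
\end{split}
\end{equation}
with $u_n\in h(x_n,y_n)\subseteq\R^d$, $v_n\in g(x_n,y_n)\subseteq\R^k$ and $b(n)/a(n)\to0$. The term $p_n\in q(x_n,y_n)$ is optional, and the usual scheme has $q=\{0\}$. For that scheme Ramaswamy and Bhatnagar \cite{RB} assume that $\dot x\in h(x,y)$ has a global attractor $\lambda(y)$. They show that $y_n$ tracks
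\begin{equation}\label{G}
\dot y\in G(y):=\overline{co}\bigcup_{x\in\lambda(y)}g(x,y).
\end{equation}
Their main theorem \cite[Theorem 3]{RB} places the accumulation points of $(x_n,y_n)$ in $\bigcup_{y\in A_0}\lambda(y)\times\{y\}$, where $A_0$ is the global attractor of (\ref{G}).

Yaji and Bhatnagar \cite{YB} added Markov noise and proved chain transitivity of the limit set of $y_n$. Crisafulli and Teel \cite{CT} obtained results of this kind for hybrid inclusions. Borkar \cite{Borkar25} dispenses with the attractor for Lipschitz fields, and averages $g$ over the invariant measures of the faster dynamics. In the case that motivates \cite{RB}, however, $\lambda(y)$ is a set of minimizers. Every probability measure on it is then invariant, and all these descriptions lead back to (\ref{G}). They leave open where in $\lambda(y_n)$ the iterate $x_n$ is, and hence which solution of (\ref{G}) is followed.

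\paragraph{}
We answer this question. In the convex case, where $\lambda$ is Lipschitz, the \emph{pair} $(x_n,y_n)$ tracks on the \emph{slower} timescale the system
\begin{equation}\label{intro}
x\in\lambda(y),\qquad \dot x\in q(x,y)-N_{\lambda(y)}(x),\qquad \dot y\in g(x,y),
\end{equation}
where $N$ denotes the normal cone. Both the union and the convex hull in (\ref{G}) have disappeared. For $q=\{0\}$ the faster variable stays where it is until the set $\lambda(y)$ pushes it. The result is local and survives changes of coordinates, so it also covers non-convex manifolds of equilibria. We call the part of the graph of $\lambda$ where it applies the regular part.
\begin{itemize}
\item Theorem~\ref{main} shows that the limit set of $(x_n,y_n)$ is internally chain transitive for a dynamics given by the analogue of (\ref{intro}) on the regular part, and by the convexified inclusion elsewhere. It contains \cite[Theorem 3]{RB}. A piecewise linear example shows that it excludes limits, even of $y_n$ alone, that are left open by \cite{RB,YB,Borkar25,CT}.
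\item Theorem~\ref{converse} is a converse. For continuous $q$ and $g$, and any prescribed step sizes, every internally chain transitive subset of the regular part is a limit set, once vanishing errors in $p_n$ and $v_n$ are allowed.
\item Theorem~\ref{sharp} shows that (\ref{intro}) can fail under every modulus of continuity for $\lambda$ that is weaker than Lipschitz.
\end{itemize}
On the faster timescale $b(n)p_n$ is a vanishing error, yet it changes (\ref{intro}). So (\ref{intro}) cannot be deduced from the fact that $x_n$ tracks $\dot x\in h(x,y)$. One has to control $x_n$ over intervals whose length on the faster timescale tends to infinity. As in \cite{RB} we assume stability and martingale noise, and outside the regular part we claim nothing new.

\paragraph{}
The sweeping process, its discretization by successive projections and the monotonicity estimate that we adapt are due to Moreau \cite{Moreau}. Kuehn and M\"unch \cite{KM} obtained its scalar version as a limit of deterministic planar fast--slow systems. For a smooth manifold of equilibria the reduced equation is that of Fenichel \cite{Fenichel}, and Katzenberger \cite{Katz} proved convergence in law for noisy systems forced onto such a manifold. The memory of a warm-started inner iterate was studied in bilevel optimization by Vicol et al.\ \cite{Vicol}. Selection by a slow term within a \emph{fixed} minimum set is treated in \cite{AC,Luke}. The model for our converse is the one timescale theorem of \cite{BH}. To our knowledge, the almost sure sweeping limit for coupled stochastic recursive inclusions, its converse and its sharpness are new.

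Section~\ref{prelim} lists the assumptions, Section~\ref{proofs} contains the analysis, and Section~\ref{app} treats the Lagrangian dual problem.

\section{Preliminaries and assumptions}\label{prelim}
\subsection{Definitions and notations}
We write $z=(x,y)$ and $z_n=(x_n,y_n)$. The set of accumulation points of $\{z_n\}$ is denoted by $L$. Let $s(n)=\sum_{i<n}b(i)$, and let $\tilde z,\tilde p,\tilde v$ be equal to $z_n,p_n,v_n$ on $[s(n),s(n+1))$. The letter $c$ denotes finite constants, which may change from line to line and may depend on the sample path.

A \emph{Marchaud map} has nonempty compact convex values, a closed graph and at most linear growth. The Hausdorff distance is $d_H$. For a closed convex set $C$, the projection onto $C$ is $P_C$, and for $\xi\in C$,
\[
N_C(\xi)=\{\nu:\ip{\nu}{w-\xi}\le0\text{ for all }w\in C\}.
\]
Thus
\begin{equation}\label{normal}
\ip{\nu}{w-\xi}\le|\nu|\,d(w,C)\qquad\text{for all }\nu\in N_C(\xi),\ w\in\R^d.
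\end{equation}
We use the following standard consequence of Mazur's lemma.
\begin{itemize}
\item[(W)] If $f_j\to f$ weakly in $L_2$, the sets $F(t)$ are closed and convex, and $d(f_j(t),F(t))\to0$ a.e., then $f(t)\in F(t)$ a.e.
\end{itemize}

A \emph{fast trajectory} is a path $(x(t),y)$ with $y$ constant and $\dot x\in h(x,y)$ a.e. Let $\Lambda\subseteq\R^{d+k}$ be closed. A \emph{chart} for $\Lambda$ consists of an open set $U\subseteq\R^{d+k}$, a map $\Phi:U\to\R^d$, and nonempty closed convex sets $C(y)$, given for $y$ in the projection of $U$, with the following properties.
\begin{itemize}
\item[(C1)] $z\mapsto(\Phi(z),y)$ is a $C^2$ diffeomorphism of $U$ onto an open set.
\item[(C2)] $\Lambda\cap U=\{z\in U:\Phi(z)\in C(y)\}$, and $d_H(C(y),C(y'))\le\ell|y-y'|$ for a constant $\ell$.
\item[(C3)] $\ip{D_x\Phi(z)u}{\Phi(z)-w}\le0$ for all $z\in U$, $u\in h(z)$ and $w\in C(y)$.
\item[(C4)] A fast trajectory on $(-\infty,0]$ that stays in a compact subset of $U$ ends in $\Lambda$.
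\end{itemize}
By (C3), a fast trajectory that starts at $z\in\Lambda\cap U$ is constant, so $0\in h(z)$. Property (C4) is used only in the converse.

\subsection{Assumptions}
The following are in force throughout.
\begin{itemize}
\item[(A1)] $h,g,q$ are Marchaud maps, $u_n\in h(z_n)$, and almost surely
\[
d(p_n,q(z_n))+d(v_n,g(z_n))\to0.
\]
\item[(A2)] The step sizes are deterministic and positive, with $\sum b(n)=\infty$, $\sum a(n)^2<\infty$ and $b(n)/a(n)\to0$.
\item[(A3)] $\{z_n\}$ is adapted to a filtration $\{\mathcal F_n\}$, for which $\{M^i_n\}$, $i=1,2$, are martingale differences with $E[|M^i_{n+1}|^2\mid\mathcal F_n]\le K(1+|z_n|^2)$.
\item[(A4)] $\sup_n|z_n|<\infty$ almost surely.
\end{itemize}
With $p_n=0$ and $v_n\in g(z_n)$ this is the setting of \cite{RB}. The two further assumptions of that paper are imposed only where we say so.
\begin{itemize}
\item[(A5)] For each $y$, the inclusion $\dot x\in h(x,y)$ has a compact, globally attracting, Lyapunov stable set $\lambda(y)$. The map $\lambda$ has a closed graph and at most linear growth.
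\item[(A6)] The inclusion (\ref{G}) has a compact, globally attracting, Lyapunov stable set $A_0$.
\end{itemize}
We also fix the following data.
\begin{itemize}
\item[(B)] A closed set $\Lambda$, a \emph{regular part} $\Lambda_0\subseteq\Lambda$, and cones $\K(z)$ for $z\in\Lambda_0$. Each point of $\Lambda_0$ lies in the domain of a chart with $\Lambda\cap U\subseteq\Lambda_0$ and
\[
\K(z)=-D_x\Phi(z)^{-1}N_{C(y)}(\Phi(z)),\qquad z\in\Lambda\cap U.
\]
\end{itemize}
Under (A5) we take $\Lambda$ to be the graph of $\lambda$. Since $\Lambda_0=\emptyset$ is allowed, (B) does not restrict the recursion. Lemmas~\ref{convex} and~\ref{manifold} give the main cases in which $\Lambda_0$ is large.

A solution of the \emph{swept system} is a locally Lipschitz path $z(\cdot)$ in $\Lambda_0$ such that, for some measurable $p(\cdot)$,
\begin{equation}\label{swept}
\dot x\in p+\K(z),\qquad p\in q(z),\qquad \dot y\in g(z)\qquad\text{a.e.}
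\end{equation}
To allow passages through the closed set $\Lambda\setminus\Lambda_0$, put
\[
\phi(z)=\min\{1,d(z,\Lambda\setminus\Lambda_0)\},\quad
\Theta(z)=(\phi(z)x,\phi(z),y),\quad
\rho(z,z')=|\Theta(z)-\Theta(z')|.
\]
On $\Lambda$, the pseudometric $\rho$ identifies only non-regular points with the same $y$. It is the Euclidean distance if $\Lambda_0=\Lambda$.

Let $S\subseteq\Lambda$ be nonempty and compact, and let $G_S(y)=\overline{co}\bigcup_{x:(x,y)\in S}g(x,y)$. A \emph{reduced trajectory in $S$} is a $\rho$-continuous path $z(\cdot)$ in $S$ such that $y(\cdot)$ is a Lipschitz solution of $\dot y\in G_S(y)$, and $z(\cdot)$ solves (\ref{swept}) on the open set of times at which $z(t)\in\Lambda_0$. For $S\subseteq\Lambda_0$ these are just the solutions of (\ref{swept}) in $S$.

We call $S$ \emph{internally chain transitive} if two conditions hold. First, each point of $S$ lies on a reduced trajectory in $S$ defined on $\R$. Second, for all $z,z'\in S$ and $\epsilon,T>0$ there are reduced trajectories $z^i:[0,T_i]\to S$, $1\le i\le m$, with $T_i\ge T$ and
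\[
\rho(z,z^1(0))<\epsilon,\qquad \rho(z^i(T_i),z^{i+1}(0))<\epsilon\ \ (i<m),\qquad \rho(z^m(T_m),z')<\epsilon.
\]

\section{Proof of convergence}\label{proofs}
We begin with two lemmas that produce charts, followed by two technical ones. The following property will be convenient.
\begin{itemize}
\item[(P)] Every bounded fast trajectory on $(-\infty,0]$ ends in $\Lambda$.
\end{itemize}

\begin{lemma}\label{convex}
Suppose either that (A5) holds, or that $h=-\partial_xf$ and $\lambda(y)=\arg\min f(\cdot,y)$, where $f$ is continuous and convex in $x$. Then the graph $\Lambda$ of $\lambda$ is closed and satisfies (P).

Suppose further that, on an open set $O\subseteq\R^k$, the map $\lambda$ has nonempty convex values, is locally Lipschitz for $d_H$, and satisfies
\begin{equation}\label{fejer}
\ip{u}{x-w}\le0\qquad\text{for all }x\in\R^d,\ u\in h(x,y),\ w\in\lambda(y).
\end{equation}
Then (B) holds with $\Lambda_0=\{z\in\Lambda:y\in O\}$ and $\K(z)=-N_{\lambda(y)}(x)$.
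\end{lemma}
\begin{proof}
The graph is closed by (A5) or by continuity of $f$. A globally attracting, Lyapunov stable compact set of a Marchaud inclusion attracts compact sets uniformly \cite[Lemma 1]{RB}. This gives (P) under (A5). If $h=-\partial_xf$, then $f$ is nonincreasing along fast trajectories, and $\frac{d}{dt}\frac12|x-w|^2\le f(w,y)-f(x,y)$ for every $w$. Hence
\begin{equation}\label{gradflow}
f(x(0),y)-f(w,y)\le\frac{|x(-T)-w|^2}{2T},
\end{equation}
and (P) follows as $T\to\infty$. For the charts take $\Phi(z)=x$, $C=\lambda$ and $U=\R^d\times O'$, with $O'\subseteq O$ a small open ball.
\end{proof}

Inequality (\ref{fejer}) holds whenever $-h(\cdot,y)$ is monotone and $\lambda(y)$ consists of its zeros. In particular it is automatic for $h=-\partial_xf$. In that case the minimum sets may be unbounded, and no growth condition or rate of attraction is required.

\begin{lemma}\label{manifold}
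Let $\Lambda_0$ be relatively open in $\Lambda$ and a $C^3$ submanifold of dimension $m+k$. Suppose that $h$ is single-valued and $C^3$ near $\Lambda_0$, that it vanishes on $\Lambda_0$, and that $J=D_xh$ has $d-m$ eigenvalues with negative real part at each point of $\Lambda_0$. Then (B) holds with $\K(z)=\operatorname{range}J(z)$. Solutions of (\ref{swept}) satisfy
\begin{equation}\label{ode}
\dot x=\Pi p-J^\#D_yh\,\dot y,
\end{equation}
where $\Pi$ projects onto $\ker J$ along $\operatorname{range}J$, and $J^\#=(J+\Pi)^{-1}-\Pi$.
\end{lemma}
\begin{proof}
On $\Lambda_0$ the rank of $Dh$ is at most $d-m$. So $J$ has rank exactly $d-m$, and $\R^d=\ker J\oplus\operatorname{range}J$. The matrices $\Pi$ and $J^\#$ are $C^2$ on $\Lambda_0$, and $J^\#J=I-\Pi$.

Fix $z_*\in\Lambda_0$, write $J_*,\Pi_*$ for the values there, and extend $J^\#$ to a $C^2$ function near $z_*$. Choose an inner product in which $\ker J_*$ and $\operatorname{range}J_*$ are orthogonal and $\ip{J_*e}{e}\le-2\theta|e|^2$ on $\operatorname{range}J_*$, with $\theta>0$. We may work with this inner product, since the change amounts to composing $\Phi$ with a linear map. Put
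\[
\Phi=\Phi^0+\Phi^1,\qquad \Phi^0=\Pi_*(x-x_*-J^\#h),\qquad \Phi^1=(I-\Pi_*)h.
\]
The matrix $D_x\Phi(z_*)=\Pi_*+J_*$ is invertible, which gives (C1) locally. Near $z_*$ the manifold $\{\Phi^1=0\}$ contains $\Lambda$ and has the same dimension, so the two coincide there.

For $z$ near $z_*$, let $z'\in\Lambda$ have the same $\Phi^0$ and the same $y$. Then $|x-x'|=O(|\Phi^1|)$ and
\[
h(z)=J(z')(x-x')+O(|\Phi^1|^2),\qquad D_x\Phi^0(z)=\Pi_*\Pi(z')+O(|\Phi^1|).
\]
As $\Pi J=0$, we get $|D_x\Phi^0\,h|\le c|\Phi^1|^2$. Also $D_x\Phi^1\,h=J_*\Phi^1+o(|\Phi^1|)$ as $z\to z_*$. Hence $\ip{D_x\Phi^1\,h}{\Phi^1}\le-\theta|\Phi^1|^2$ near $z_*$, which gives (C4).

Let $C=\{w\in\ker J_*:|w|\le\delta\}$, where $2c\delta\le\theta$, and shrink $U$ so that $|\Phi^0|<\delta$ on it. Then (C2) holds, and the two estimates give (C3). On $\Lambda\cap U$ the normal cone is $\operatorname{range}J_*$. So $\K(z)=\ker(\Pi_*\Pi(z))$, which equals $\operatorname{range}J(z)$ for small $U$. Finally, (\ref{ode}) follows from $\Pi(\dot x-p)=0$ and $J\dot x+D_yh\,\dot y=0$.
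\end{proof}

In this case, if $q$ and $g$ are Lipschitz functions, the swept system is a differential equation on $\Lambda_0$ with unique solutions.

From now on we fix countably many closed balls $Q$ whose interiors cover $\Lambda_0$, each inside the domain of a chart from (B). We call them \emph{chart balls}. On each of them $z\mapsto(\Phi(z),y)$ is bi-Lipschitz.

\begin{lemma}\label{noise}
Almost surely the following hold.
\begin{itemize}
\item[(i)] $\sum a(n)^2|u_n+M^1_{n+1}|^2<\infty$ and $\sum|z_{n+1}-z_n|^2<\infty$.
\item[(ii)] The series $\sum a(n)M^1_{n+1}$ and $\sum b(n)M^2_{n+1}$ converge. For every chart ball $Q$, so do the series, taken over $\{n:z_n\in Q\}$, with terms
\[
a(n)D_x\Phi(z_n)M^1_{n+1},\quad a(n)\ip{\Phi(z_n)}{D_x\Phi(z_n)M^1_{n+1}},\quad b(n)D_y\Phi(z_n)M^2_{n+1}.
\]
\item[(iii)] $\sum_{i=m}^{n-1}|y_{i+1}-y_i|\le c\,(s(n)-s(m))+o(1)$ as $m\to\infty$, uniformly in $n>m$.
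\end{itemize}
\end{lemma}
\begin{proof}
The sequences $u_n,p_n,v_n$ are almost surely bounded. By (A4) we may multiply the $n$th noise terms by $1_{\{|z_n|\le R\}}$, for an integer $R$. Then $\sum(a(n)^2|M^1_{n+1}|^2+b(n)^2|M^2_{n+1}|^2)$ has finite mean, which gives (i). The series in (ii) become $L_2$-bounded martingales. So does
\[
\sum b(n)\big(|M^2_{n+1}|-E[|M^2_{n+1}|\mid\mathcal F_n]\big).
\]
Since these conditional expectations are bounded, (iii) follows.
\end{proof}

\begin{lemma}\label{cones}
Let $C$ and $\ell$ be as in (C2).
\begin{itemize}
\item[(i)] Let $\xi(\cdot)\in C(y(\cdot))$ near $t$, with $\xi$ and $y$ differentiable at $t$. Every $\nu\in N_{C(y(t))}(\xi(t))$ satisfies $|\nu|\le|\dot\xi(t)+\nu|+\ell|\dot y(t)|$.
\item[(ii)] Let $(\xi^j,y^j)$ converge uniformly on $[0,T]$ to a continuous path with $\xi\in C(y)$. Let $\nu^j\in N_{C(y^j)}(\xi^j)$ a.e. Suppose that $\int_0^t\nu^j\to V(t)$ and $\limsup_j\int_t^{t'}|\nu^j|\le c(t'-t)$ for all $t\le t'$. Then $V$ is Lipschitz and $\dot V\in N_{C(y)}(\xi)$ a.e.
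\end{itemize}
\end{lemma}
\begin{proof}
(i) By (\ref{normal}), $\ip{\nu}{\xi(t')-\xi(t)}\le\ell|\nu||y(t')-y(t)|$. Letting $t'\uparrow t$ gives $-\ip{\nu}{\dot\xi}\le\ell|\nu||\dot y|$. Now use $|\nu|^2=\ip{\nu}{\dot\xi+\nu}-\ip{\nu}{\dot\xi}$.

(ii) Clearly $V$ is $c$-Lipschitz. Fix $t$ and $w\in C(y(t))$. By (\ref{normal}), for almost every $r$,
\[
\ip{\nu^j(r)}{w-\xi(t)}\le|\nu^j(r)|\big(\ell|y^j(r)-y(t)|+|\xi^j(r)-\xi(t)|\big).
\]
Integrate over $[t,t']$ and let $j\to\infty$. This gives $\ip{V(t')-V(t)}{w-\xi(t)}\le o(t'-t)$, and the claim follows wherever $V$ is differentiable.
\end{proof}

\subsection{Convergence in the faster timescale}
This step is standard, and we record it in the form that we need.

\begin{theorem}\label{fast}
If (P) holds, then $L\subseteq\Lambda$ almost surely.
\end{theorem}
\begin{proof}
With respect to the steps $a(n)$, the sequence $z_n$ is a bounded stochastic approximation of $\dot z\in h(z)\times\{0\}$. Its errors $\frac{b(n)}{a(n)}(p_n,v_n)$ tend to zero, and its noise series converges by Lemma~\ref{noise}. The limit set of such a sequence is invariant \cite[Lemma 3.5, Theorem 3.6]{BHS}. That is, each point of $L$ lies on a fast trajectory in $L$ defined on $\R$. Now apply (P).
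\end{proof}

\subsection{Convergence in the slower timescale}
The next lemma is the main step. The total drift $\sum a(n)|u_n|$ over a unit of slower time need not stay bounded, so we do not estimate it. We compare the faster iterate with a sequence of bounded variation that lies exactly in the moving set. The drift then enters the comparison only through its sign.

\begin{lemma}\label{core}
Fix a sample path on which (A1), (A4) and Lemma~\ref{noise} hold, and a chart ball $Q$. Let $t_j\to\infty$ and $T_j\to T\in[0,\infty)$. Suppose that $\tilde z$ maps $I_j=[t_j,t_j+T_j]$ into $Q$ and that $\sup_{I_j}d(\tilde z,\Lambda)\to0$. Then
\begin{equation}\label{lip}
|\tilde z(t)-\tilde z(t')|\le c|t-t'|+o(1)\qquad\text{uniformly in }t,t'\in I_j.
\end{equation}
Along a subsequence, $\tilde z(t_j+\min\{\cdot,T_j\})$ converges uniformly on $[0,T]$ to a Lipschitz path $z(\cdot)$ in $\Lambda_0$, and $(\tilde p,\tilde v)(t_j+\cdot)$ converges weakly in $L_2$ to some $(p,v)$. These limits satisfy $\dot x\in p+\K(z)$ and $\dot y=v$ a.e.
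\end{lemma}
\begin{proof}
Let $m_j\le n\le n_j$ be the indices used by $\tilde z$ on $I_j$. Put
\[
\xi_n=\Phi(z_n),\qquad B_n=D_x\Phi(z_n),\qquad \gamma_n=b(n)+|y_{n+1}-y_n|+|z_{n+1}-z_n|^2.
\]
By Lemma~\ref{noise}(i) and (iii),
\begin{equation}\label{gamma}
\sum_{i=m}^{n-1}\gamma_i\le c\,(s(n)-s(m))+o(1),\qquad m_j\le m\le n\le n_j.
\end{equation}
For $m_j\le n<n_j$, Taylor's formula gives
\begin{align*}
\xi_{n+1}&=\xi_n+a(n)B_n(u_n+M^1_{n+1})+\pi_n,\\
\pi_n&=b(n)B_np_n+D_y\Phi(z_n)(y_{n+1}-y_n)+O(|z_{n+1}-z_n|^2).
\end{align*}
In particular $|\pi_n|\le c\gamma_n$. The function $d(\Phi(z),C(y))$ is continuous on $Q$ and vanishes on $\Lambda\cap Q$. Therefore
\[
\delta_j:=\max_{m_j\le n\le n_j}d(\xi_n,C(y_n))\to0.
\]

\emph{The comparison sequence.} For each $j$ define
\[
w_{m_j}=P_{C(y_{m_j})}\xi_{m_j},\qquad w_{n+1}=P_{C(y_{n+1})}(w_n+\pi_n),\qquad \nu_n=w_n+\pi_n-w_{n+1}.
\]
Then $\nu_n\in N_{C(y_{n+1})}(w_{n+1})$ and $|\nu_n|\le|\pi_n|+\ell|y_{n+1}-y_n|$. Hence
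\begin{equation}\label{bv}
|\nu_n|+|w_{n+1}-w_n|\le c\gamma_n.
\end{equation}
So the $w_n$ and their total variation are bounded uniformly in $j$.

\emph{The comparison.} The differences $e_n=\xi_n-w_n$ satisfy
\[
e_{n+1}-\nu_n=e_n+a(n)B_n(u_n+M^1_{n+1}).
\]
We take squared norms. By (C3), $\ip{e_n}{B_nu_n}\le0$. By (\ref{normal}), $\ip{e_{n+1}}{\nu_n}\le\delta_j|\nu_n|$. Summing over $m_j\le i<n$, we obtain
\begin{multline*}
|e_n|^2\le\delta_j^2+2\delta_j\sum|\nu_i|+c\sum a(i)^2|u_i+M^1_{i+1}|^2\\
+2\sum a(i)\ip{\xi_i}{B_iM^1_{i+1}}-2\sum a(i)\ip{w_i}{B_iM^1_{i+1}}.
\end{multline*}
The first four terms tend to zero uniformly in $n$, by (\ref{gamma}), (\ref{bv}) and Lemma~\ref{noise}. For the last one, let $R_i\to0$ be the tails of the series $\sum a(i)1_Q(z_i)B_iM^1_{i+1}$. Summation by parts gives
\[
\Big|\sum\ip{w_i}{R_i-R_{i+1}}\Big|\le\sup_{i\ge m_j}|R_i|\,\Big(2\max_i|w_i|+\sum|w_{i+1}-w_i|\Big)\to0.
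\]
This bound is pathwise, so the $w_i$ need not be adapted. We conclude that $\max_n|\xi_n-w_n|\to0$. Together with (\ref{gamma}), (\ref{bv}) and the bi-Lipschitz property, this proves (\ref{lip}).

\emph{The limit.} The subsequence exists by (\ref{lip}), the Arzel\`a--Ascoli theorem and weak compactness. Lemma~\ref{noise} shows that $\dot y=v$. It also shows that the sum of the $\pi_n$ up to time $t_j+t$ converges to $\int_0^t(D_x\Phi(z)p+D_y\Phi(z)\dot y)$. The increment of $w_n$ over the same period converges to
\[
\Phi(z(t))-\Phi(z(0))=\int_0^t\big(D_x\Phi(z)\dot x+D_y\Phi(z)\dot y\big).
\]
Hence the sum of the $\nu_n$ converges to $\int_0^tD_x\Phi(z)(p-\dot x)$. On each $[0,T']$ with $T'<T$, apply Lemma~\ref{cones}(ii) to the step functions with values $w_{n+1}$, $y_{n+1}$ and $\nu_n/b(n)$. It gives $D_x\Phi(z)(p-\dot x)\in N_{C(y)}(\Phi(z))$ a.e., as required.
\end{proof}

\begin{theorem}\label{slow}
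Almost surely on the event $\{L\subseteq\Lambda\}$, every sequence $t_j\to\infty$ has a subsequence along which
\[
\rho\big(\tilde z(t_j+t),z(t)\big)\to0\qquad\text{locally uniformly in }t\in\R,
\]
where $z(\cdot)$ is a reduced trajectory in $L$.
\end{theorem}
\begin{proof}
We first claim that $\rho(z_{m_j},z_{n_j})\to0$ whenever $n_j\ge m_j\to\infty$ and $s(n_j)-s(m_j)\to0$. If not, we may assume that $z_{m_j}\to z$ and $z_{n_j}\to z'$ with $\rho(z,z')>0$. By Lemma~\ref{noise}(iii), $y=y'$. So $z\ne z'$, and at least one of the two points is regular.

Suppose $z\in\Lambda_0$. Choose $\delta<|z-z'|$ such that the $2\delta$-ball around $z$ lies in a chart ball. Follow the iterates from $m_j$ until they first leave the $\delta$-ball around $z$, which happens by time $n_j$. Since $z_{n+1}-z_n\to0$, these segments lie in the chart ball for large $j$. Their diameters tend to zero by (\ref{lip}), a contradiction. If $z'\in\Lambda_0$, follow the iterates backwards from $n_j$ instead. This proves the claim.

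By the claim and the Arzel\`a--Ascoli theorem, a subsequence of $\Theta(\tilde z(t_j+\cdot))$ converges locally uniformly to a continuous path in $\Theta(L)$. Write this path as $\Theta(z(t))$, with any choice of $z(t)\in L$. We may assume that $(\tilde p,\tilde v)(t_j+\cdot)\to(p,v)$ weakly on bounded intervals, and then $\dot y=v$.

For fixed $t$, every accumulation point of $\tilde z(t_j+t)$ lies in $L$ and has second component $y(t)$. As $g$ has a closed graph, $d(\tilde v(t_j+t),G_L(y(t)))\to0$. By (W), $\dot y\in G_L(y)$ a.e.

Now let $z(t_0)\in\Lambda_0$. Near $t_0$ the function $\phi(z(t))$ is bounded away from zero, so $z(\cdot)$ is continuous and $\tilde z(t_j+\cdot)\to z(\cdot)$ uniformly there. On a small interval around $t_0$, Lemma~\ref{core} shows that $z(\cdot)$ is Lipschitz and $\dot x\in p+\K(z)$. On this interval, (W) and the closed graphs give $p\in q(z)$ and $v\in g(z)$.
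\end{proof}

\subsection{Main result}

\begin{theorem}\label{main}
Assume (A1)--(A4) and (B). Almost surely on the event $\{L\subseteq\Lambda\}$, the set $L$ is internally chain transitive for the reduced dynamics. This event has probability one under (A5), and more generally under (P).

In particular, let $\mathcal A$ be the set of points on reduced trajectories, defined on $\R$, in compact subsets of $\Lambda$. Under (A1)--(A6), almost surely
\begin{equation}\label{maineq}
L\subseteq\mathcal A\subseteq\bigcup_{y\in A_0}\lambda(y)\times\{y\}.
\end{equation}
\end{theorem}
\begin{proof}
Given $z\in L$, apply Theorem~\ref{slow} to times with $\tilde z(t_j)\to z$. In its proof we may choose $z(0)=z$. This is the first condition.

Fix $z,z'\in L$ and $\epsilon,T>0$. By Theorem~\ref{slow}, for all large $t$ the path $\tilde z(t+\cdot)$ is within $\rho$-distance $\epsilon/3$, on $[0,2T]$, of some reduced trajectory in $L$. Choose large $t$ and $t'\ge t+T$ with $\rho(\tilde z(t),z)<\epsilon/3$ and $\rho(\tilde z(t'),z')<\epsilon/3$. Divide $[t,t']$ into intervals with lengths in $[T,2T]$. The corresponding trajectories form the required chain.

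The statement about probability one follows from Lemma~\ref{convex} and Theorem~\ref{fast}. Under (A5), $G_S\subseteq G$ for every $S$, and $G$ is Marchaud \cite[Lemma 2]{RB}. Under (A6), uniform attraction of compact sets forces every bounded solution of (\ref{G}) on $\R$ to lie in $A_0$. This gives (\ref{maineq}).
\end{proof}

The inclusion between the outer sets in (\ref{maineq}) is \cite[Theorem 3]{RB}. Projecting the chains to $\R^k$ gives the chain transitivity in \cite{YB} for martingale noise.

\paragraph{Example.}
Let $d=1$, $y=(y^1,y^2)$, $q=\{0\}$ and
\[
h(x,y)=P_{[y^1-1,\,y^1+1]}(x)-x,\qquad g(x,y)=\big(-x-y^1,\ |x+y^1|-y^2\big).
\]
Then (A5) holds with $\lambda(y)=[y^1-1,y^1+1]$, and (A6) holds because (\ref{G}) is dissipative. Averaging $g$ over the equilibria $x=\pm1$ shows that $0\in G(0,1)$. The conclusions of \cite{RB,YB,Borkar25,CT} are therefore all consistent with $L=[-1,1]\times\{(0,1)\}$.

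By Lemma~\ref{convex}, $\Lambda_0=\Lambda$. A solution of (\ref{swept}) has $\dot x=0$ where $|x-y^1|<1$, and $\dot x=\dot y^1$ almost everywhere else. Hence $\frac{d}{dt}(x+y^1)^2\le-2(x+y^1)^2$. A bounded solution on $\R$ thus has $x+y^1=0$, and then $y^2=0$. Theorem~\ref{main} gives $x_n+y^1_n\to0$ and $y_n^2\to0$ almost surely. The rest point $(0,1)$ is produced by the convex hull and is never a limit.

\paragraph{}
The next theorem shows that on the regular part, under our assumptions, the description of the limit sets cannot be refined. It uses the vanishing errors allowed in (A1), and we make no such claim without them.

\begin{theorem}\label{converse}
Let $q$ and $g$ be continuous for $d_H$, and let $S\subseteq\Lambda_0$ be internally chain transitive. For any step sizes satisfying (A2) there is a recursion (\ref{rec}), with zero noise and satisfying (A1)--(A4), for which $L=S$.
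\end{theorem}
\begin{proof}
\emph{A target path.} On $S$ the metric $\rho$ is uniformly equivalent to the Euclidean one. Take a sequence in $S$ that accumulates at every point of $S$, and join its consecutive terms by chains with $T=1$ and $\epsilon\to0$. This gives a path $\bar z=(\bar x,\bar y):[0,\infty)\to S$ with limit set $S$. It solves (\ref{swept}), with some $\bar p(\cdot)$, on consecutive intervals of length at least one, and its jumps tend to zero. By Lemma~\ref{cones}(i), applied in finitely many chart balls, the pieces have a common Lipschitz constant.

Spread each jump of $\bar y$ linearly over the preceding interval, and let $y_n$ be the value of the resulting continuous path at $s(n)$. Put $v_n=(y_{n+1}-y_n)/b(n)$ and $\bar x_n=\bar x(s(n))$. Let $\bar p_n$ be the mean of $\bar p$ over $[s(n),s(n+1)]$. Since $q$ and $g$ are continuous and convex-valued,
\begin{equation}\label{target}
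|y_n-\bar y(s(n))|+d\big(\bar p_n,q(\bar z(s(n)))\big)+d\big(v_n,g(\bar z(s(n)))\big)\to0.
\end{equation}
Choose $\delta_0>0$ and finitely many chart balls such that every closed $3\delta_0$-ball centred in $S$ lies in one of them. Choose $\tau\in(0,1)$ such that, at late times, $\bar z$ moves by less than $\delta_0$ in time $\tau$.

\emph{The faster iterates.} The constants $\delta\in(0,\delta_0]$ and $\kappa>0$ will be fixed below. Start from $x_0=\bar x_0$ and run the first line of (\ref{rec}) without noise, with any $u_n\in h(z_n)$ and with
\[
p_n=\bar p_n+\kappa(\bar x_n-x_n).
\]
Whenever this would give $|x_{n+1}-\bar x_{n+1}|>\delta$, reset $x_{n+1}=\bar x_{n+1}$. We count time $0$ as a reset.

It suffices to show that $\eta:=\limsup|x_n-\bar x_n|$ is zero. Indeed, the unmodified increments of $x_n$ and the increments of $\bar x_n$ tend to zero, so infinitely many resets would force $\eta=\delta$. Finitely many resets can be absorbed by changing finitely many $p_n$. Then (A1) follows from (\ref{target}) and continuity, and $L=S$.

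\emph{The iterates approach $\Lambda$.} Let $z_{n_j}\to z$. Interpolate the iterates on the faster timescale, place $n_j$ at time $0$, and hold the path constant before the last reset. Over bounded intervals of faster time, the elapsed slower time tends to zero. So a subsequence converges locally uniformly on $(-\infty,0]$ to a path with constant $y$ that stays within $\delta$ of one point of $S$. Where it is not held constant, it solves $\dot x\in h(x,y)$ by (W). Where it is held constant, it is at a point of $S$, at which $0\in h$. By (C4), $z\in\Lambda$.

\emph{Contraction.} Choose $n_j\to\infty$ with $|x_{n_j}-\bar x_{n_j}|\to\eta$. Let $m_j$ be the later of the last reset up to $n_j$ and the first index $m$ with $s(m)\ge s(n_j)-\tau$. Along a subsequence $s(n_j)-s(m_j)\to T$, and either $x_{m_j}=\bar x_{m_j}$ for all $j$, or $T=\tau$. We may assume that these segments and the corresponding parts of $\bar z$ lie in one chart ball.

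The proof of Lemma~\ref{core} uses the recursion only on the segments, so it applies here. To the shifts of $\bar z$ we apply Lemma~\ref{cones}(ii), with the bounded functions $\nu^j=D_x\Phi(\bar z)(\bar p-\dot{\bar x})$. We obtain Lipschitz limits $(x,y)$ of the iterates and $(x^*,y)$ of the target, and a weak limit $p^*$ of the shifts of $\bar p$. They satisfy $|x-x^*|\le\delta$ and
\[
\dot x\in p^*+\kappa(x^*-x)+\K(x,y),\qquad \dot x^*\in p^*+\K(x^*,y).
\]
Put $\Delta=\Phi(x,y)-\Phi(x^*,y)$. Monotonicity of the normal cone and Taylor's formula give
\begin{align*}
\tfrac12\tfrac{d}{dt}|\Delta|^2&\le\big\langle\Delta,\ \kappa D_x\Phi(x,y)(x^*-x)+[D\Phi(x,y)-D\Phi(x^*,y)](p^*,\dot y)\big\rangle\\
&\le(c+c\kappa\delta-\kappa)|\Delta|^2,
\end{align*}
where $c$ does not depend on $\kappa$ or $\delta$. Fix $\delta$ with $c\delta\le1/2$. With a constant $c'$ that depends only on the chart balls, we get
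\[
\eta=|x(T)-x^*(T)|\le c'e^{(c-\kappa/2)T}|x(0)-x^*(0)|.
\]
Fix $\kappa$ with $c'e^{(c-\kappa/2)\tau}\le1/2$. The right side is zero in the first case above, and at most $\eta/2$ in the second. Hence $\eta=0$.
\end{proof}

Finally we show that the Lipschitz condition in Lemma~\ref{convex} is sharp. Even H\"older continuity of every order below one is not enough.

\begin{theorem}\label{sharp}
Let $\omega$ be continuous, concave and increasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$. There are continuous functions $h,g$ and a recursion satisfying (A1)--(A5), with no noise, no errors and $q=\{0\}$, that has the following properties. The sets $\lambda(y)$ are segments, (\ref{fejer}) holds, and $d_H(\lambda(y),\lambda(y'))\le c\,\omega(|y-y'|)$. Yet $L$ contains no solution of (\ref{intro}) on any interval of positive length.
\end{theorem}
\begin{proof}
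We take $x\in\R\times\mathbb C$ and $y\in\mathbb C$, with real inner products. We construct the iterates first and the fields afterwards.

For $t\ge1$ choose $r_t>0$, nonincreasing in $t$, such that $\omega(r)\ge tr$ for $r\le r_t$. Put $\alpha(t)=\min\{1/t,\omega(r_t)\}$. Then
\begin{equation}\label{mod}
\min\{tr,\alpha(t)\}\le\omega(r)\qquad\text{for all }r\ge0.
\end{equation}
Choose a smooth function $\epsilon$ with $0<\epsilon(t)\le\alpha(t)/t$ and $|\dot\epsilon|\le1$, and let $\dot\varphi=1/\epsilon$. Define
\[
Y(t)=(1+1/t)\exp(it),\qquad \zeta(t)=t^{-1}\exp(i\varphi(t)),\qquad e(t)=\sin t\big/\,\overline{\dot\zeta(t)}.
\]
Since $\dot\varphi\ge1$ and $|\ddot\varphi|\le\dot\varphi^2$, we have $|\dot\zeta|\ge\dot\varphi/t$ and $|\ddot\zeta|\le6\dot\varphi^2/t$. Therefore
\[
|e(t)|\le\alpha(t),\qquad |\dot e(t)|\le7t,\qquad \ip{e(t)}{\dot\zeta(t)}=\sin t.
\]

\emph{The iterates.} Take a partition $1=t_0<t_1<\cdots$ of $[1,\infty)$ that contains the integers. Put $b(n)=t_{n+1}-t_n$, $y_n=Y(t_n)$, $\zeta_n=\zeta(t_n)$ and $e_n=e(t_n)$. Define
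\[
\sigma_{n+1}=\sigma_n-\ip{e_n}{\zeta_{n+1}-\zeta_n},\quad x_n=(\sigma_n,\zeta_n),\quad a(n)=t_n\big(b(n)+|x_{n+1}-x_n|\big).
\]
On each $[j,j+1]$, the increments of $\sigma_n$ and $\cos t_n$ differ by $O(b(n)^2)$, and $a(n)=O(b(n))$, with constants depending on $j$. By making the partition fine enough on each such interval and choosing $\sigma_0$, we arrange that
\[
\sigma_n-\cos t_n\to0,\qquad |\sigma_n|\le2,\qquad |\sigma_{n+1}-\sigma_n|\le2b(n),\qquad \sum a(n)^2\le1.
\]
Then (A2) holds, $u_n:=(x_{n+1}-x_n)/a(n)\to0$, and
\[
L=\{((\cos t,0),\exp(it)):t\in\R\}.
\]

\emph{The sets.} Let $n<m$ and $r=|y_n-y_m|$. If $t_m-t_n\le1$, then $t_m-t_n\le2r$. Otherwise $r\ge1/(2t_n^2)$, and so $\alpha(t_n)\le2t_nr$. In both cases, by (\ref{mod}),
\[
|e_n-e_m|+|\sigma_ne_n-\sigma_me_m|\le c\min\{t_nr,\alpha(t_n)\}\le c\,\omega(r).
\]
McShane's extension theorem, applied to each coordinate, gives bounded functions $E_1,E_2:\mathbb C\to\mathbb C$ with modulus $c\,\omega$ such that $E_1(y_n)=e_n$ and $E_2(y_n)=\sigma_ne_n$. By continuity they vanish on the unit circle. Put
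\[
\lambda(y)=\{(\sigma,\sigma E_1(y)-E_2(y)):|\sigma|\le2\}.
\]
For $w\in\lambda(y_n)$ we have $x_n-w=(\sigma_n-\sigma)(1,e_n)+(0,\zeta_n)$. The vector $u_n$ is orthogonal to $(1,e_n)$. Hence
\begin{equation}\label{strict}
a(n)\ip{u_n}{x_n-w}=\ip{\zeta_{n+1}-\zeta_n}{\zeta_n}<0,
\end{equation}
because $|\zeta_{n+1}|<|\zeta_n|$.

\emph{The fields.} The field $h_0(z)=P_{\lambda(y)}x-x$ is continuous, and $\ip{h_0(z)}{x-w}\le-d(x,\lambda(y))^2$ for $w\in\lambda(y)$. The points $z_n$ are distinct and isolated. By (\ref{strict}) they are the centres of disjoint balls, with radii tending to zero, on which $\ip{u_n}{x-w}<0$ for all $w\in\lambda(y)$. Choose continuous $\chi_n$ with values in $[0,1]$, supported in these balls, with $\chi_n(z_n)=1$. Put
\[
h=h_0+\sum_n\chi_n\,(u_n-h_0).
\]
This field is continuous, since $u_n\to0$ and $h_0=0$ on $L$. It vanishes on the graph of $\lambda$ and satisfies (\ref{fejer}) strictly off the graph. So $d(\cdot,\lambda(y))^2$ is a proper strict Lyapunov function, and (A5) holds.

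Set $g(y_n)=(y_{n+1}-y_n)/b(n)$, and $g(y)=iy$ for $|y|=1$. This is a continuous function on a compact set, and we extend it to a bounded continuous function of $y$. The sequence $z_n$ now solves (\ref{rec}).

Over the unit circle, $\lambda(y)=[-2,2]\times\{0\}$. A solution of (\ref{intro}) in $L$ would therefore have $x$ constant and $\dot y=iy$. This is impossible by the form of $L$.
\end{proof}

\section{Application: selecting a solution in the Lagrangian dual problem}\label{app}
Consider the problem of minimizing
\[
f(x)=\tfrac12|Bx|^2+\psi(x)\qquad\text{subject to }Ax=\beta,
\]
where $A,B$ are arbitrary matrices and $\psi$ is a maximum of finitely many affine functions. The quadratic objectives of \cite[Section 4]{RB} are of this form, and so is the $\ell_1$ norm. We assume that the solution set $X^*$ is nonempty. It may be unbounded. Let $x^\dagger$ be its element of least norm. The augmented Lagrangian and its dual function are
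\[
\mathcal L(x,y)=f(x)+\ip{y}{Ax-\beta}+\tfrac12|Ax-\beta|^2,\qquad H(y)=\inf_x\mathcal L(x,y).
\]
We run primal descent on the faster timescale and dual ascent on the slower one:
\begin{equation}\label{dual}
\begin{split}
x_{n+1}&=x_n+a(n)\left[u_n+M^1_{n+1}\right]-b(n)x_n,\qquad u_n\in-\partial_x\mathcal L(x_n,y_n),\\
y_{n+1}&=y_n+b(n)\left[Ax_n-\beta+M^2_{n+1}\right].
\end{split}
\end{equation}
An analysis through (\ref{G}) treats $b(n)x_n$ as a vanishing error, and can conclude at most that $x_n$ approaches $X^*$.

\begin{theorem}
Under (A2)--(A4), the iterates (\ref{dual}) satisfy $x_n\to x^\dagger$ and $d(y_n,\arg\max H)\to0$ almost surely.
\end{theorem}
\begin{proof}
Assumption (A1) holds with $q(z)=\{-x\}$. Since $f$ is finite and convex and the constraints are affine, a Lagrange multiplier $y^*$ exists. It gives
\[
\mathcal L(x,y)\ge f(x^\dagger)-\tfrac12|y-y^*|^2.
\]
So the concave function $H$ is finite, and hence locally Lipschitz. Minimizing $\mathcal L(\cdot,y)$ is a convex quadratic program in epigraph form. Such a program attains its infimum when it is feasible and bounded below \cite{FW}. Thus $\lambda(y)=\arg\min\mathcal L(\cdot,y)$ is nonempty.

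For $x\in\lambda(y)$ and $x'\in\lambda(y')$, the optimality conditions and the monotonicity of $\partial\psi$ give
\[
|B(x-x')|^2+|A(x-x')|^2\le|y-y'|\,|A(x-x')|.
\]
So $Ax=\alpha_1(y)$ and $Bx=\alpha_2(y)$ on $\lambda(y)$, for Lipschitz functions $\alpha_1,\alpha_2$. As $\mathcal L=H(y)$ there, also $\psi(x)=\alpha_3(y)$, with $\alpha_3$ locally Lipschitz. Consequently
\[
\lambda(y)=\{x:Ax=\alpha_1(y),\ Bx=\alpha_2(y),\ \psi(x)\le\alpha_3(y)\}.
\]
By Hoffman's theorem \cite{Hoffman}, nonempty polyhedra with a fixed constraint matrix are Lipschitz, for $d_H$, in the right-hand side. Lemma~\ref{convex} therefore gives (P) and $\Lambda_0=\Lambda$.

The vector $\alpha_1(y)-\beta$ is a continuous supergradient of $H$, so it equals $\nabla H(y)$. By Theorem~\ref{main}, almost surely each point of $L$ lies on a bounded solution on $\R$ of
\[
\dot x\in-x-N_{\lambda(y)}(x),\qquad \dot y=\nabla H(y).
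\]
By (\ref{gradflow}) applied to $-H$, the point $y(t)$ maximizes $H$ for every $t$. Hence $y$ is constant and $Ax=\beta$ on $\lambda(y)$. Since $\mathcal L=f$ on the feasible set, $\lambda(y)=X^*$.

Now $-x^\dagger\in N_{X^*}(x^\dagger)$, so monotonicity of the normal cone gives
\[
|x(t)-x^\dagger|\le e^{-(t-t')}|x(t')-x^\dagger|\qquad\text{for }t'<t.
\]
Letting $t'\to-\infty$, we get $x(t)=x^\dagger$.
\end{proof}

\section{Conclusions}
When the faster dynamics has many equilibria, the faster iterate remembers its position among them. On the regular part its motion on the slower timescale is a sweeping process, and the slower iterate follows its mean field without convexification. The limit sets are internally chain transitive for the resulting dynamics, which strengthens the main theorem of \cite{RB}. For continuous slower fields, and with vanishing errors allowed, every such set in the regular part occurs. Lipschitz dependence of the attracting set is the sharp regularity for this description. We have not determined the exact dynamics at points where that set jumps, and we have not treated Markov noise.

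\end{document}
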